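\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,mathtools}
\usepackage{indentfirst}
\usepackage{hyperref}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\fbox{}\vspace*{1mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{On the Best-Case Fraction of Control Nodes in Regular Boolean Networks Built From Identical Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a class of Boolean networks (BNs) that is invariant under cyclically partite transformation, Fok, Wong and Ching expressed the infimum of the fraction of control nodes in terms of surjective Boolean maps. We ask which numbers occur as this infimum when the class is generated by one finite rule. Our networks consist of identical cells of $w$ nodes, where each cell reads $k$ cells and is read by $k$ cells, and $w$ is part of the rule. For $k \leq 2$, the possible values are the rationals in $[0,1]$, and the value can be computed from the rule. For each $k \geq 3$, they are exactly the right recursively enumerable numbers in $[0,1]$. In particular, there is a single rule whose best linear lower bound on the number of control nodes has an uncomputable coefficient. We also show that, for $k \geq 3$, no algorithm estimates the coefficient from the rule to within $0.02$. The constructions use large $w$, and the case $w = 1$, $k \geq 3$ remains open.
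\end{abstract}

\section{Introduction}\label{section:intro}

A Boolean network (BN) describes a system of genes that switch one another on and off \cite{Kauffman}. A tissue is modeled by placing a copy of the same network in every cell and letting neighboring cells interact, as in the segment polarity model of Albert and Othmer \cite{AlbertOthmer}. Since only some of the nodes can be manipulated, one would like to know how many are needed to steer the whole system.

The minimal controllability problem makes this question precise. Weiss et al.\ studied it for conjunctive BNs \cite{Weiss}. Under degree constraints, Sun et al.\ bounded the number of control nodes for XOR, AND and nested canalizing functions \cite{Sun}, and Fok et al.\ did so for threshold and XOR functions \cite{FokThreshold}. Fok, Wong and Ching then found a general principle \cite{FWC}. If a class of BNs is invariant under cyclically partite transformation (CPT-invariant), then the infimum of the fraction of control nodes equals $1-c$, where $c$ is the supremum of the fraction of coordinates onto which an update map in the class is surjective. Their main example is the class of all $k$-regular networks with a given local function. Even for majority functions, \cite{FokThreshold, FWC} give only bounds on $c$.

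This raises the question of what kind of number $c$ can be. We study it for the vector-valued form of their example, in which each node is replaced by a cell of $w$ nodes, and we call $1-c$ the control density of the local rule.

The closest results that we know come from symbolic dynamics and graph limits. Surjectivity of cellular automata is decidable in one dimension \cite{AmorosoPatt} and undecidable in two \cite{Kari}. Hochman and Meyerovitch proved that the entropies of two-dimensional shifts of finite type are the non-negative right recursively enumerable numbers \cite{HM}, and our main statement is modeled on theirs. For finite graphs of bounded degree, Cs\'oka showed that it is undecidable whether given local constraints can be met at almost all vertices \cite{Csoka}. Bowen, Chapman, Lubotzky and Vidick proved the much stronger statement that the optimal value of a subgroup test, which is a local statistic of a finite Schreier graph, cannot be approximated to arbitrary precision by an algorithm \cite{BCLV, BCV}; see also \cite{LTV}.

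The difficulty in our setting is that the wiring is not fixed and that control nodes can interfere with a computation. A large computation laid out on a grid is destroyed by controlling a small fraction of the nodes. We therefore encode the computation in the \emph{target state}, which is chosen after the control nodes and can be routed around them. This uses the non-local nature of surjectivity. Our argument neither relies on nor reproves the results of \cite{BCLV, BCV}.

We obtain three results, in all of which the cell size $w$ may depend on the rule. Firstly, if each cell reads at most two cells, then the control density is rational and computable (Theorem \ref{thm:small}). Secondly, if each cell reads $k \geq 3$ cells, then the control densities are exactly the right recursively enumerable numbers in $[0,1]$ (Corollary \ref{coroll:all}). Thirdly, for $k \geq 3$ the control density cannot be approximated to within the absolute constant $0.02$ (Corollary \ref{coroll:gap}).

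Section \ref{section:prelim} contains the definitions, and Section \ref{section:small} treats $k \leq 2$. Section \ref{section:graphs} proves three lemmas on graphs with marked vertices, which Section \ref{section:test} turns into a test for the density of marks. Section \ref{section:main} implements the test by a cell rule and derives the results for $k \geq 3$. Section \ref{section:conclusions} lists open questions.

\section{Preliminaries}\label{section:prelim}

A BN $B$ has a set $V$ of $n(B)$ nodes and an update map $F : \{0,1\}^{V} \to \{0,1\}^{V}$. Given a control-node set $U \subseteq V$, it evolves by
\begin{equation}
\mathbf{x}(t+1) = F(\mathbf{x}(t)) \oplus \mathbf{u}(t),
\end{equation}
where $\mathbf{u}(t)$ is any vector that vanishes outside $U$. The set $U$ renders $B$ controllable if every state can be driven to every other state. We write $U^{*}(B)$ for a smallest such set. The dependency graph has an edge from node $i$ to node $j$ when the $j$-th coordinate of $F$ depends on the $i$-th input. It is $d$-regular if all in-degrees and out-degrees equal $d$.

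\begin{definition}\label{def:rule}
A cell rule of arity $k$ and width $w$ is a map $\varphi : (\{0,1\}^{w})^{k} \to \{0,1\}^{w}$. A $\varphi$-BN has a finite non-empty set $X$ of cells, each consisting of $w$ nodes, and maps $p_{1}, \ldots, p_{k} : X \to X$. For each $v \in X$, the list $p_{1}(v), \ldots, p_{k}(v)$ must have distinct entries, and each cell must occur in exactly $k$ lists. The update map is
\begin{equation}
F(\mathbf{x})_{v} = \varphi(\mathbf{x}_{p_{1}(v)}, \ldots, \mathbf{x}_{p_{k}(v)}).
\end{equation}
The set of all $\varphi$-BNs is denoted by $\Pi_{\varphi}$, and the control density of $\varphi$ is
\begin{equation}
\delta(\varphi) \coloneqq \inf \left\{ \frac{|U^{*}(B)|}{n(B)} : B \in \Pi_{\varphi} \right\}.
\end{equation}
\end{definition}

Thus $\rho n$ is a general lower bound for $\Pi_{\varphi}$ iff $\rho \leq \delta(\varphi)$. When $w = 1$ and all inputs of $\varphi$ are relevant, $\Pi_{\varphi}$ is the class in \cite[Example 4.5]{FWC}.

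\begin{problem}
For a given arity $k$, which numbers are control densities of cell rules?
\end{problem}

\begin{definition}
A real number is right recursively enumerable (right r.e.) if it is the limit of a computable non-increasing sequence of rationals, and left r.e.\ if it is the limit of a computable non-decreasing one. It is computable iff it is both.
\end{definition}

\begin{definition}
A set $U \subseteq V$ is admissible if the map $F_{V \setminus U}$, which retains the coordinates of $F$ outside $U$, is surjective.
\end{definition}

The next proposition is \cite[Theorem 4.6]{FWC} for the CPT-invariant class $\Pi_{\varphi}$. We recall the argument.

\begin{proposition}\label{prop:CPT}
$\delta(\varphi)$ is the infimum of $|U|/n(B)$ over all $B \in \Pi_{\varphi}$ and all admissible sets $U$ of $B$.
\end{proposition}

\begin{proof}
If $U$ renders $B$ controllable, then each state is reached from some other state, and the last step shows that $U$ is admissible.

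Conversely, let $U$ be admissible and $s \geq 2$. Form the $\varphi$-BN with cells $X \times \mathbb{Z}_{s}$ and $p_{j}(v,i) = (p_{j}(v), i-1)$. Control all of layer $0$ and the copy of $U$ in every other layer. Let $\mathbf{y}_{i,i}$ be the target state of layer $i$, where $0 \leq i < s$. For $j = i, \ldots, 1$, choose $\mathbf{y}_{i,j-1}$ such that $F(\mathbf{y}_{i,j-1})$ agrees with $\mathbf{y}_{i,j}$ outside $U$. We can then put layer $j$ in state $\mathbf{y}_{i,j}$ at time $s-i+j$ for all $0 \leq j \leq i < s$, and the target is reached at time $s$. The fraction of control nodes tends to $|U|/n(B)$ as $s \to \infty$.
\end{proof}

\section{Cell Rules of Arity at Most Two}\label{section:small}

For $k \leq 2$ the problem is one-dimensional, and finite automata can be used as in the theory of one-dimensional cellular automata.

\begin{theorem}\label{thm:small}
If $\varphi$ has arity $1$ or $2$, then $\delta(\varphi)$ is rational and can be computed from $\varphi$. In every arity, each rational number in $[0,1]$ is a control density.
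\end{theorem}

\begin{proof}
For $k = 1$, different cells read different cells. Hence $w\delta(\varphi)$ is the least number of output coordinates whose removal makes $\varphi$ surjective.

Let $k = 2$. Take an output copy and an input copy of each cell, and join each output to the two inputs that it reads. This graph is a disjoint union of cycles, each with at least two outputs, and $U$ is admissible iff it is admissible on each cycle. A cycle with $\ell$ outputs is described by a word of length $\ell$. Each letter records which of the two adjacent inputs is the first argument, and which nodes of the output lie in $U$. The cost of a letter is the number of these nodes. Every word with $\ell \geq 2$ is realized by a $\varphi$-BN on $\mathbb{Z}_{\ell}$. By Proposition \ref{prop:CPT}, $w\delta(\varphi)$ is the infimum of the mean cost of an admissible word of length at least $2$.

For a letter $u$ and an assignment $y$ to its nodes outside $U$, let $M(u,y)$ be the Boolean $2^{w} \times 2^{w}$ matrix that indicates which pairs of left and right inputs produce $y$. The word $u_{1} \cdots u_{\ell}$ is admissible iff every Boolean product $M(u_{1},y_{1}) \cdots M(u_{\ell},y_{\ell})$ has a non-zero diagonal entry. A finite automaton can store the set of these products together with $\min(\ell,2)$, and so recognizes our words.

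Delete the states that lie on no accepting walk. Every accepting walk splits into a simple accepting path and some simple cycles. Conversely, every remaining cycle can be repeated arbitrarily often in an accepting walk. So the infimum is the least mean cost of a simple accepting path or a simple cycle, which is a computable rational number.

Finally, consider the rule that copies $w-j$ coordinates of its first argument and sets the other $j$ to zero. An admissible set contains all constant nodes, and these suffice when $p_{1}$ is a permutation. The control density is therefore $j/w$.
\end{proof}

\section{Three Lemmas on Marked Graphs}\label{section:graphs}

From here to Theorem \ref{thm:exact}, we fix a computable sequence of rationals $0 < \alpha_{1} \leq \alpha_{2} \leq \cdots \leq 1$ with limit $\alpha$. We may assume that $\alpha_{n}$ can be computed in space $O(n)$ and in time polynomial in $n$: replace $\alpha_{n}$ by the last term that the given machine produces within $n$ steps, or by $\alpha_{1}$ if there is none. Put
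\begin{equation}
\eta \coloneqq \alpha_{1}, \qquad
\beta_{n} \coloneqq \alpha_{n} - \frac{\eta}{\sqrt{n}}, \qquad
\gamma_{n} \coloneqq \alpha_{n} - \frac{3}{\sqrt{n}}.
\end{equation}
Both sequences increase to $\alpha$, and we have $\beta_{n} \geq 0$ and $\gamma_{n} + 2/n \leq \beta_{n}$.

\begin{definition}
A marked graph is a finite set $H$ with a subset $R$ of marked vertices and two injective partial maps $a, b$ from $H$ to $H$ that have no fixed points. It has an edge from $v$ to $a(v)$ and an edge from $v$ to $b(v)$ whenever these are defined. The set of directions is $D \coloneqq \{a, b, a^{-1}, b^{-1}\}$.
\end{definition}

Degrees, cycles and girth refer to the underlying undirected multigraph. Its degrees are at most $4$, and two parallel edges form a cycle of length $2$. A subset $S \subseteq H$ is a marked graph by restriction. We write $e(S)$ for the number of edges inside $S$, and set
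\begin{equation}
\val(S) \coloneqq |R \cap S| - 2\big(2|S| - e(S)\big).
\end{equation}
This is the number of marks in $S$, less a penalty of $2$ for each value of $a$ or $b$ that is undefined in $S$.

\begin{definition}
A segment of length $\ell \geq 1$ is a sequence $v, a(v), \ldots, a^{\ell-1}(v)$. It is $g$-heavy if $\ell \leq g$ and more than $\gamma_{g}\ell + 1$ of its terms are marked.
\end{definition}

The idea is to forbid the presence of both a cycle of length $g$ and a $g$-heavy segment. Lemma \ref{lemma:good} shows that this allows the density of marks to approach $\alpha$. Lemma \ref{lemma:critical} finds a forbidden pair when $\val(H) > \alpha|H|$. Lemma \ref{lemma:routing} shows that there is then room for a computation that recognizes the pair.

\begin{lemma}\label{lemma:good}
For every sufficiently large integer $G$, there is a non-empty marked graph $H_{G}$ such that
\begin{enumerate}
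\item $a$ and $b$ are permutations, and no non-empty reduced word over $D$ of length less than $G$ fixes a vertex;
\item $|R| \geq (\gamma_{G} - 1/G)|H_{G}|$;
\item there is no $g$-heavy segment for any $g \geq G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $G \geq 2$ with $\gamma_{G} \geq 0$. Free groups are residually finite, so there is a finite group with two generators in which no non-empty reduced word of length less than $G$ is trivial. Let $a$ and $b$ act on it by multiplication by the generators. All cycles of $a$ have the same length $z \geq G$. Put $j \coloneqq \lfloor \gamma_{G} z \rfloor$, and mark the $i$-th vertex of each cycle if $\lfloor (i+1)j/z \rfloor > \lfloor ij/z \rfloor$. The marked fraction is $j/z \geq \gamma_{G} - 1/G$. By telescoping, a segment of length $\ell$ has at most $\ell j/z + 1$ marked terms, and $j/z \leq \gamma_{g}$ for $g \geq G$.
\end{proof}

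The next proof takes a smallest subgraph above a slowly increasing density threshold. This way of obtaining expansion follows Koml\'os and Szemer\'edi \cite{KS} and Shapira and Sudakov \cite{SS}.

\begin{lemma}\label{lemma:critical}
If $\val(H) > \alpha|H|$, then $H$ has a non-empty subset $K$ with the following properties, where $\partial(S)$ is the number of edges between $S$ and $K \setminus S$.
\begin{enumerate}
\item[(a)] $e(S) + \partial(S) > 3|S|/2$ for all non-empty $S \subseteq K$.
\item[(b)] $\partial(S) > \eta\sqrt{|S|}/8$ for all non-empty $S \subseteq K$ with $|S| \leq |K|/2$.
\item[(c)] $K$ has finite girth $g$ and contains a $g$-heavy segment.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a smallest non-empty subset with $\val(K) > \beta_{|K|}|K|$. It exists because $H$ has this property. Put $n \coloneqq |K|$, and let $S \subseteq K$ have $s \geq 1$ vertices. By minimality, $\val(K \setminus S) \leq \beta_{n}(n-s)$. Hence
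\begin{equation}\label{eq:minimal}
\val(S) + 2\partial(S) = \val(K) - \val(K \setminus S) > \beta_{n}s \geq 0.
\end{equation}
Since $\val(S) \leq 2e(S) - 3s$, this gives (a). If $s \leq n/2$, then $\val(S) \leq \beta_{s}s$, and Eq.\ (\ref{eq:minimal}) gives
\begin{equation}
2\partial(S) > (\beta_{n} - \beta_{s})s \geq \eta\left(1 - \tfrac{1}{\sqrt{2}}\right)\sqrt{s} > \frac{\eta\sqrt{s}}{4}.
\end{equation}
This is (b).

By (a), $e(K) > n$, so $K$ has girth $g \leq n$. The $a$-edges divide $K$ into cycles of length at least $g$ and at most $2n - e(K)$ paths, counting single vertices as paths. Cut a component with $z$ vertices into $\lceil z/g \rceil$ segments of length at most $g$. This produces at most $2n/g + 2n - e(K)$ segments. If none of them were $g$-heavy, we would have
\begin{equation}
|R \cap K| \leq (\gamma_{g} + 2/g)n + 2n - e(K),
\end{equation}
and hence $\val(K) \leq \beta_{g}n \leq \beta_{n}n$. This contradiction proves (c).
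\end{proof}

For the third lemma we need two known results. The first is a weak form of the Moore bound of Alon, Hoory and Linial \cite{AHL}, and the second is due to Diestel and Rempel \cite{DR}.

\begin{theorem}\label{thm:AHL}
A simple graph of average degree $d \geq 2$ and girth at least $g$ has at least $(d-1)^{g/2-1}$ vertices.
\end{theorem}

\begin{theorem}\label{thm:DR}
There is a constant $c_{0}$ such that, for $t \geq 2$, every simple graph of minimum degree at least $3$ and girth at least $6\log_{2} t + 3\log_{2}\log_{2} t + c_{0}$ has a complete minor of order $t$. That is, it has $t$ disjoint connected vertex sets, any two of which are joined by an edge.
\end{theorem}

\begin{lemma}\label{lemma:routing}
For every polynomial $P$ with positive integer coefficients, there is an integer $C$, computable from $P$ and $\eta$, with the following property. Let $K$ be a marked graph of girth $g$ that satisfies (a) and (b). Let $J$ be a loopless multigraph with at most $P(g)$ vertices and degrees at most $4$. Suppose that some vertices of $J$ have been placed on vertices of $K$, at most two on each. Then one can place the other vertices of $J$, and route each edge of $J$ along a walk in $K$ between the positions of its ends, so that every vertex of $K$ has load at most $C$. Here the load of a vertex is the number of vertices of $J$ placed on it plus the total number of visits made to it by the walks.
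\end{lemma}

\begin{proof}
Let $J$ have $t$ vertices. By (b), $K$ is connected, so any placement and any choice of paths give load at most $3t \leq 3P(g)$. It therefore suffices to achieve load at most $203$ for all $g$ above a threshold computable from $P$ and $\eta$. Assume that $g$ is large.

Applying (a) to sets of one or two vertices shows that all degrees in $K$ are at least $2$ and that no two vertices of degree $2$ are adjacent. Suppressing the vertices of degree $2$ gives a simple graph of minimum degree at least $3$ and girth at least $g/2$. By Theorem \ref{thm:DR}, $K$ has disjoint, connected, pairwise adjacent sets $B_{1}, \ldots, B_{t}$. Choose $y_{i} \in B_{i}$, and place the remaining vertices of $J$ on distinct vertices $y_{i}$. Each vertex of $K$ now carries at most three vertices of $J$.

We claim that
\begin{equation}\label{eq:cut}
\partial(S) \geq \min(|S|/4,\, t) \quad \text{whenever } |S| \leq |K|/2.
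\end{equation}
If $|S| < (3/2)^{g/2-1}$, then $e(S) \leq 5|S|/4$ by Theorem \ref{thm:AHL}, and (a) gives $\partial(S) \geq |S|/4$. Otherwise, (b) gives $\partial(S) \geq P(g)$ because $g$ is large.

For such a set $S$, the number of vertices of $J$ placed in $S$ and the number of $y_{i}$ in $S$ differ by at most $\min(3|S|, t) \leq 12\partial(S)$. By taking complements, the bound $12\partial(S)$ holds for every $S \subseteq K$. The integral max-flow min-cut theorem now gives paths from the positions of the $t$ vertices of $J$ to distinct vertices $y_{i}$, such that each edge is used at most $12$ times. Number the vertices of $J$ so that the path $A_{i}$ from vertex $i$ ends at $y_{i}$. A vertex of $K$ lies on at most $4 \cdot 12 + 1 = 49$ of these paths.

Route an edge $ij$ of $J$ along $A_{i}$, then along a path from $y_{i}$ to $y_{j}$ inside $B_{i} \cup B_{j}$, and then backwards along $A_{j}$. Each $A_{i}$ and each $B_{i}$ is used at most four times, so the load is at most $3 + 4 \cdot 49 + 4 = 203$.
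\end{proof}

\section{A Local Test for the Density of Marks}\label{section:test}

Surjectivity says that for every target there is a preimage. We model this by a test in which every challenge must have a response.

\begin{definition}\label{def:test}
A local test consists of finite sets $\Sigma$ and $T$, with $|\Sigma| \geq 2$, and a predicate $Q(\mu; c_{0}, (c_{d})_{d \in D})$, where $\mu \in \{0,1\}$ and $c_{0}, c_{d} \in \Sigma \times T$. We require that $Q$ stays true when $\mu$ is changed from $1$ to $0$.

A challenge on a marked graph $H$ is a map $\sigma : H \to \Sigma$, and a response is a map $\tau : H \to T$. The response is valid if $Q$ holds at each vertex $v$ with the following arguments: $\mu = 1$ iff $v$ is marked, $c_{0} = (\sigma(v), \tau(v))$, and $c_{d} = (\sigma(d(v)), \tau(d(v)))$. If $d(v)$ is undefined, then $c_{d}$ may be chosen freely.
\end{definition}

A valid response remains valid when marks are removed and when we pass to a subset of $H$.

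\begin{theorem}\label{thm:test}
From a machine computing $(\alpha_{n})$, one can construct a local test such that
\begin{enumerate}
\item for all sufficiently large $G$, every challenge on $H_{G}$ has a valid response;
\item if $\val(H) > \alpha|H|$, then some challenge on $H$ has no valid response.
\end{enumerate}
\end{theorem}

The challenge will draw, inside $H$, a computation asserting that there are a cycle of length $g$ and a $g$-heavy segment. The response must point to a mistake in the drawing. Encoding computations in grid minors goes back to Seese \cite{Seese}, and the flow that forces the response to find a mistake is a version of Tseitin's parity argument \cite{Tseitin}.

\medskip

\begin{proof}
\emph{Step 1: The computation.} Call a word of length $g$ over $\{0,1,\square\}$ heavy if it has the form $z_{1} \cdots z_{\ell}\,\square^{g-\ell}$ with $z_{i} \in \{0,1\}$ and $\sum_{i} z_{i} > \gamma_{g}\ell + 1$. With a large enough tape alphabet, a one-tape Turing machine decides this in polynomial time without leaving its $g$ input squares.

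We simulate the machine by a cellular automaton in the usual way. The input symbols are the pairs $(z,f) \in \{0,1,\square\} \times \{0,1\}$, and $f$ is called the flag. A word is written around $\mathbb{Z}_{g}$ with flag $1$ on its first letter only, which delimits the tape. On acceptance, a symbol $\top$ is created and spreads. We obtain a finite alphabet $\Gamma$ containing the input symbols and $\top$, a rule $\psi : \Gamma^{3} \to \Gamma$, and a polynomial $P_{0}$ with positive integer coefficients, such that
\begin{itemize}
\item a heavy word of length $g$ evolves to $\top^{g}$ in at most $P_{0}(g)$ steps;
\item a word that is not heavy never produces $\top$.
\end{itemize}
By renaming symbols in the first step, we ensure that no value of $\psi$ is an input symbol. Let $C$ be the constant of Lemma \ref{lemma:routing} for $P(g) \coloneqq g(P_{0}(g)+2)$.

\emph{Step 2: Challenges.} A label is either an element of $\Gamma$ or a base label $(d,f) \in D \times \{0,1\}$, where $f$ is again called the flag. Each vertex $v$ has $C$ sites $(v,1), \ldots, (v,C)$. The symbol $\sigma(v)$ declares each of them to be unused, a relay, or a tile with a label. A root is a tile with a base label of flag $1$.

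The symbol $\sigma(v)$ also gives each used site some of the ports $E^{+}, E^{-}, N^{+}, N^{-}$, where $E$ and $N$ stand for east and north, subject to these restrictions.
\begin{itemize}
\item A relay has exactly the ports $E^{+}, E^{-}$ or exactly the ports $N^{+}, N^{-}$.
\item A tile has $E^{+}$ and $E^{-}$. It has $N^{-}$ iff its label is not a base label. It may lack $N^{+}$ only if its label is $\top$.
\end{itemize}
Each port holds an address in $(D \cup \{\mathrm{id}\}) \times \{1, \ldots, C\}$. This defines the finite set $\Sigma$.

For $Y \in \{E,N\}$, there is a $Y$-arc of direction $d$ from $(v,i)$ to $(d(v),j)$ if the port $Y^{+}$ of the first site holds $(d,j)$ and the port $Y^{-}$ of the second holds $(d^{-1},i)$. Each port belongs to at most one arc. For a tile $s$, let $Ys$ be the next tile reached from $s$ along $Y$-arcs, if there is one. Then $E$ and $N$ are injective partial maps on the tiles.

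By a component we mean a connected component of the undirected graph formed by the used sites and the arcs. It is closed if all its ports belong to arcs. A chain of relays leaving a tile cannot revisit a relay. So in a closed component, $E$ permutes the tiles, and $Ns$ is defined iff $s$ has the port $N^{+}$.

\emph{Step 3: Responses.} A response gives each tile a color $\chi \in \{1,2,3\}$, each arc a flow value in $\mathbb{Z}_{3}$ (stored at its tail), and each used site a record. The tag of a tile consists of its label, its set of ports and its color, and a record is a triple of tags. This defines the finite set $T$. The first requirement on a response is the following.
\begin{enumerate}
\item[(R1)] A relay has the same record as the head of its outgoing arc. In the record of a tile, the first entry is its own tag, and the other two are the first entries of the records at the heads of its outgoing $E$-arc and $N$-arc. Conditions referring to a missing arc are omitted.
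\end{enumerate}
For any coloring, (R1) can be met: a relay copies the record of the tile to which it leads, and all relays that lead to no tile get one fixed record. In a closed component, (R1) forces the record of a tile $s$ to list the true tags of $s$, $Es$ and $Ns$, as far as these are defined. From the records at the heads of its outgoing arcs, $s$ can then also read the true tags of $E^{2}s$, $NEs$ and $ENs$, as far as these are defined.

A used site is faulty if one of its ports belongs to no arc, or if it is a tile $s$ for which one of the following fails according to the tags read from the records.
\begin{enumerate}
\item[(F1)] If $s$ and $Es$ have the port $N^{+}$, then $\chi(NEs) = \chi(ENs)$.
\item[(F2)] If $s, Es, E^{2}s$ have labels $\lambda_{0}, \lambda_{1}, \lambda_{2} \in \Gamma$ and $Es$ has the port $N^{+}$, then $NEs$ has label $\psi(\lambda_{0}, \lambda_{1}, \lambda_{2})$.
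\item[(F3)] If $s$ has a base label $(d,f)$, then its outgoing $E$-arc has direction $d$, and the head of this arc is a tile with a base label $(d',f')$, where $d' \neq d^{-1}$. Moreover, the label of $Ns$ is an input symbol with flag $f$.
\item[(F4)] Suppose that the label of $s$ is an input symbol $(z,f)$. If $z = 1$, then the vertex of $s$ is marked. If $Es$ has label $(0,0)$ or $(1,0)$, then the outgoing $E$-arc of $s$ has direction $a$ and its head is a tile.
\end{enumerate}
The second requirement concerns the flow.
\begin{enumerate}
\item[(R2)] At a used site that is not faulty, the net outflow is non-zero if the site is a root, and zero otherwise.
\end{enumerate}
Let $Q$ state that (R1) and (R2) hold at the sites of a vertex. This depends only on the mark of the vertex and on the symbols at the vertex and its neighbors. Removing a mark can only make more sites faulty, which weakens (R2). So we have defined a local test.

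\emph{Step 4: Proof of the first assertion.} Fix a challenge on $H_{G}$. Join $NEs$ to $ENs$ whenever both are defined and they are distinct. Since $NE$ and $EN$ are injective, this gives a graph of maximum degree at most $2$. Let $\chi$ be a proper $3$-coloring of it, and choose records satisfying (R1).

We claim that no component has exactly one root and no faulty site. Suppose that there is such a component. It is closed. Let $s_{0,0}$ be its root, let $g$ be the length of the $E$-orbit of the root, and put $s_{0,j} \coloneqq E^{j}s_{0,0}$ for $j \in \mathbb{Z}_{g}$. By (F3), these tiles have base labels, and their directions form a reduced word of length $g$ that fixes the vertex of the root. Hence $g \geq G$. Only $s_{0,0}$ has flag $1$, so (F3) also shows that the tiles $s_{1,j} \coloneqq Ns_{0,j}$ carry a correctly flagged input word of length $g$.

As long as all tiles in row $i$ have the port $N^{+}$, define $s_{i+1,j} \coloneqq Ns_{i,j}$. By (F1), the choice of $\chi$ and induction, $Es_{i+1,j} = s_{i+1,j+1}$. By (F2), rows $1, 2, \ldots$ are successive configurations of the automaton. The tiles $s_{0,0}, s_{1,0}, \ldots$ are distinct, because $N$ is injective and the root is not in its image. So the process stops, and some row contains a tile without $N^{+}$. The label of that tile is $\top$, and hence the input word is heavy. By (F4), the letters of the word other than $\square$ lie along a segment, with each $1$ on a marked vertex. This segment is $g$-heavy, contrary to Lemma \ref{lemma:good}. The claim follows.

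On a connected graph, any net outflows in $\mathbb{Z}_{3}$ with sum zero can be realized by a flow on a spanning tree. In a component with a faulty site, prescribe outflow $1$ at each root that is not faulty, and balance the sum at one faulty site. In any other component, the number of roots is zero or at least two. Split them into pairs with outflows $1,2$ and at most one triple with outflows $1,1,1$. All other sites get outflow zero. Then (R2) holds, and the response is valid.

\emph{Step 5: Proof of the second assertion.} Let $K$ and $g$ be given by Lemma \ref{lemma:critical}. It suffices to find a challenge on $K$ with no valid response, and to extend it arbitrarily to $H$.

Take a cycle of length $g$ in $K$, traversed in directions $d_{0}, \ldots, d_{g-1}$, and a $g$-heavy segment of length $\ell$. The segment has distinct vertices because $\ell \leq g$. Its marks, followed by $g-\ell$ letters $\square$, form a heavy word. Let $h \leq P_{0}(g)+1$ be the number of configurations from this word to $\top^{g}$, both included.

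Introduce tiles $s_{i,j}$ for $0 \leq i \leq h$ and $j \in \mathbb{Z}_{g}$. Give $s_{0,j}$ a base label with direction $d_{j}$, with flag $1$ only for $j = 0$. Label rows $1, \ldots, h$ by the configurations, and omit the port $N^{+}$ in row $h$ only. Let $J$ have $E$-edges from $s_{i,j}$ to $s_{i,j+1}$ and, for $i < h$, $N$-edges from $s_{i,j}$ to $s_{i+1,j}$. Place row $0$ along the cycle and $s_{1,0}, \ldots, s_{1,\ell-1}$ along the segment, and apply Lemma \ref{lemma:routing}.

Realize the $E$-edges along the cycle and along the segment by single arcs. Realize every other edge of $J$ by a chain of relays, one for each visit made by its walk, with first and last arcs of direction $\mathrm{id}$. The bound on the load provides enough sites.

The used sites form one closed component with exactly one root. Consider any response satisfying (R1). Conditions (F2)--(F4) hold by construction, and (F1) holds for every coloring because $NEs = ENs$. Thus no site is faulty. Then (R2) would make the sum of all net outflows non-zero, which is impossible. So there is no valid response.
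\end{proof}

\section{The Control Densities of Cell Rules of Arity at Least Three}\label{section:main}

We now define a cell rule that carries out the test (Definition \ref{def:main}) and compute its control density exactly (Theorem \ref{thm:exact}). The characterization and the two uncomputability results follow as corollaries.

Fix $k \geq 3$ and the test $(\Sigma, T, Q)$ of Theorem \ref{thm:test}. Let $L$ be a power of two with $L > |\Sigma|$. Choose positive integers $m, q, r$ such that
\begin{equation}\label{eq:parameters}
L \text{ divides } m, \qquad 2^{r-1} \geq |T| \cdot |\Sigma \times T|^{4},
\end{equation}
and put $w \coloneqq 21m + q + r$. The truth tables of the non-zero linear forms in $\log_{2} L$ binary variables have weight $L/2$ and mutual distance $L/2$. By repeating them, we assign to the elements of $\Sigma$ codewords of length $20m$, weight $10m$ and mutual distance $10m$.

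A cell state $x \in \{0,1\}^{w}$ has four parts.
\begin{itemize}
\item The code part has $20m$ bits. Let $\sigma(x) \in \Sigma$ be the symbol with the nearest codeword, with ties broken in a fixed way.
\item The mark part has $m$ bits. Let $\mu(x)$ be their OR.
\item The idle part has $q$ bits.
\item The free part has $r$ bits. Through a fixed surjection, its first $r-1$ bits determine $\tau(x) \in T$ and $c_{d}(x) \in \Sigma \times T$ for $d \in D$. Its last bit serves as a parity bit.
\end{itemize}
We write $c_{0}(x) \coloneqq (\sigma(x), \tau(x))$.

\begin{definition}\label{def:main}
A tuple $(x_{1}, \ldots, x_{k})$ of cell states passes if
\begin{enumerate}
\item[(P1)] $Q(\mu(x_{1}); c_{0}(x_{1}), (c_{d}(x_{1}))_{d \in D})$ holds;
\item[(P2)] $c_{a}(x_{1}) = c_{0}(x_{2})$, $c_{b}(x_{1}) = c_{0}(x_{3})$ and $c_{a^{-1}}(x_{2}) = c_{b^{-1}}(x_{3}) = c_{0}(x_{1})$;
\item[(P3)] each $x_{j}$ has an even number of ones.
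\end{enumerate}
If the tuple passes, then $\varphi(x_{1}, \ldots, x_{k})$ consists of the code, mark and idle parts of $x_{1}$, followed by $r$ copies of the first idle bit of $x_{1}$. Otherwise, it is the zero vector.
\end{definition}

\begin{theorem}\label{thm:exact}
For this rule, every $\varphi$-BN has a $kw$-regular dependency graph, and
\begin{equation}
\delta(\varphi) = \frac{r + (1-\alpha)m}{w}.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:CPT}, we may work with admissible sets.

\emph{Upper bound.} Take $G > k$ sufficiently large. Use the cells $X = H_{G}$, with $p_{1} = \mathrm{id}$, $p_{2} = a$, $p_{3} = b$ and $p_{j} = a^{j-2}$ for $4 \leq j \leq k$. By Lemma \ref{lemma:good}, this is a $\varphi$-BN. Let $U$ consist of all free nodes and of the mark nodes of the unmarked cells.

Given target values outside $U$, assign these values to the same nodes of a state $\mathbf{x}$, and set the mark nodes in $U$ to zero. This determines a challenge $v \mapsto \sigma(\mathbf{x}_{v})$, which has a valid response by Theorem \ref{thm:test}. In the free part of each cell $v$, write the response at $v$ and the pairs of symbols at the four neighbors of $v$, and then adjust the parity bit. Since $\mu(\mathbf{x}_{v}) = 1$ only for marked $v$, the input tuple of every cell passes. So $F(\mathbf{x})$ has the target values, and $U$ is admissible. Therefore
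\begin{equation}
w\delta(\varphi) \leq r + (1 - \gamma_{G} + 1/G)m,
\end{equation}
and we let $G \to \infty$.

\emph{Regularity.} Apply the preceding argument to the all-ones target, and look at a marked cell. We obtain a tuple on which $\varphi$ is the all-ones vector. Changing any one of its $kw$ bits violates (P3) and gives the zero vector. So every output of $\varphi$ depends on every input, and regularity follows from Definition \ref{def:rule}.

\emph{Lower bound.} Let $U$ be admissible in an arbitrary $\varphi$-BN with cells $X$. In each cell, the free nodes and the first idle node have the same update function, so at least $r$ of them lie in $U$. Let $H$ be the set of cells with fewer than $5m$ code nodes in $U$, and let $Z \coloneqq X \setminus H$. Let $R$ be the set of cells in $H$ with a mark node outside $U$. Then
\begin{equation}\label{eq:cost}
|U| \geq r|X| + m(|H| - |R|) + 5m|Z|.
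\end{equation}

Let $\hat{\sigma} : H \to \Sigma$ be any map. By admissibility, there is a state $\mathbf{x}$ such that, outside $U$, the state $F(\mathbf{x})$ shows the codeword of $\hat{\sigma}(v)$ in each cell $v \in H$ and is $1$ on all mark nodes. A codeword has $10m$ ones, so $F(\mathbf{x})_{v} \neq \mathbf{0}$ for $v \in H$. Hence the input tuple of each $v \in H$ passes, and the code part of $\mathbf{x}_{p_{1}(v)}$ is at distance less than $5m$ from the codeword. It follows that
\begin{equation}\label{eq:forced}
\sigma(\mathbf{x}_{p_{1}(v)}) = \hat{\sigma}(v) \quad (v \in H), \qquad \mu(\mathbf{x}_{p_{1}(v)}) = 1 \quad (v \in R).
\end{equation}
By (P2), $\hat{\sigma}(v)$ is also the first entry of $c_{a^{-1}}(\mathbf{x}_{p_{2}(v)})$ and of $c_{b^{-1}}(\mathbf{x}_{p_{3}(v)})$. Since $\hat{\sigma}$ can be chosen to differ on any two given cells, each of $p_{1}, p_{2}, p_{3}$ is injective on $H$.

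For $u, v \in H$, put $a(v) \coloneqq u$ if $p_{2}(v) = p_{1}(u)$, and $b(v) \coloneqq u$ if $p_{3}(v) = p_{1}(u)$. These are injective partial maps, and they have no fixed points because the inputs of a cell are distinct. So $H$ is a marked graph with marked set $R$. Exactly $|Z|$ cells lie outside $p_{1}(H)$, so each of $a$ and $b$ is undefined on at most $|Z|$ vertices. Thus
\begin{equation}
\val(H) \geq |R| - 4|Z|.
\end{equation}

By (P1), (P2) and Eq.\ (\ref{eq:forced}), the map $v \mapsto \tau(\mathbf{x}_{p_{1}(v)})$ is a valid response to $\hat{\sigma}$ for a set of marks containing $R$, and hence for $R$ itself. The marked graph does not depend on $\hat{\sigma}$, so every challenge on it has a valid response. Theorem \ref{thm:test} gives $\val(H) \leq \alpha|H|$, and so $|R| \leq \alpha|H| + 4|Z|$. By Eq.\ (\ref{eq:cost}),
\begin{equation}
|U| \geq r|X| + (1-\alpha)m|H| + m|Z| \geq \big(r + (1-\alpha)m\big)|X|.
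\end{equation}
Dividing by the number of nodes $w|X|$ gives the lower bound.
\end{proof}

\begin{corollary}\label{coroll:all}
Let $k \geq 3$. A real number $\xi$ is the control density of a cell rule of arity $k$ and some width $w$ iff $\xi \in [0,1]$ and $\xi$ is right r.e. If $0 < \xi < 1$, the rule can be chosen so that all its networks have $kw$-regular dependency graphs.
\end{corollary}

\begin{proof}
For any rule, we can list all its networks and compute $|U^{*}(B)|/n(B)$ for each. The running minimum shows that the control density is right r.e.

The values $0$ and $1$ occur by Theorem \ref{thm:small}. Let $\xi \in (0,1)$ be right r.e. Choose positive rationals $u, \theta$ with $u < \xi < u + \theta$ and $u + 21\theta < 1$. Then
\begin{equation}
\alpha \coloneqq 1 - \frac{\xi - u}{\theta} \in (0,1)
\end{equation}
is left r.e., so we can construct the test for a sequence with limit $\alpha$. Having done so, choose $w$ such that $m \coloneqq \theta w$ and $r \coloneqq uw$ are integers satisfying Eq.\ (\ref{eq:parameters}). Then $q \coloneqq w - 21m - r$ is positive, and Theorem \ref{thm:exact} gives $\delta(\varphi) = u + (1-\alpha)\theta = \xi$.
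\end{proof}

\begin{corollary}\label{coroll:single}
For each $k \geq 3$, there is a cell rule $\varphi$ of arity $k$ whose control density is uncomputable. If an algorithm lists only rationals $\rho$ for which $\rho n$ is a general lower bound for $\Pi_{\varphi}$, then there is an $\varepsilon > 0$ such that every listed number is at most $\delta(\varphi) - \varepsilon$.
\end{corollary}

\begin{proof}
Apply Corollary \ref{coroll:all} to $\xi = 1 - \sum_{i \in A} 4^{-i}$, where $A$ is a recursively enumerable set of positive integers that is not recursive. This number is right r.e.\ and uncomputable. If the listed numbers had supremum $\xi$, then $\xi$ would also be left r.e., and hence computable.
\end{proof}

\begin{corollary}\label{coroll:gap}
Let $k \geq 3$. From a Turing machine $M$, one can compute a cell rule $\varphi_{M}$ of arity $k$ such that $\delta(\varphi_{M}) < 0.001$ if $M$ halts, and $\delta(\varphi_{M}) > 0.042$ otherwise. Hence no algorithm approximates the control densities of all cell rules of arity $k$ to within $0.02$.
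\end{corollary}

\begin{proof}
Let $\alpha_{n} = 1$ if $M$ halts within $n$ steps, and $\alpha_{n} = 1/10$ otherwise. Construct the test, and choose parameters satisfying Eq.\ (\ref{eq:parameters}) with $q = 1$ and $m \geq 50r$. If $M$ halts, then Theorem \ref{thm:exact} gives $\delta(\varphi_{M}) = r/w < 1/1050$. If not, it gives
\begin{equation}
\delta(\varphi_{M}) = \frac{r + 0.9m}{21m + r + 1} > 0.042.
\end{equation}
An approximation to within $0.02$ would therefore decide the halting problem.
\end{proof}

\begin{remark}
The general lower bounds in \cite{FWC, Sun} are proved for particular local functions. Corollary \ref{coroll:single} limits how far such arguments can be extended. The bounds provable in a sound, effectively axiomatized theory can be listed by an algorithm. So for the rule in that corollary, they all fall short of the optimal coefficient by a fixed positive amount.
\end{remark}

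\section{Conclusions}\label{section:conclusions}

We have determined the possible values of the constant of Fok, Wong and Ching for the CPT-invariant classes generated by one cell rule of arbitrary width. They are the rationals in $[0,1]$ when each cell reads one or two cells, and the right r.e.\ numbers in $[0,1]$ when each cell reads three or more. In the second case, best-case upper bounds can always be brought arbitrarily close to the optimum by a search, whereas general lower bounds cannot.

Two questions remain. Firstly, our rules have large width, and we do not know whether a single Boolean function ($w = 1$, with $k$ large) can have an uncomputable control density. The proof uses the fact that the nodes of a cell read the same inputs, and for $w = 1$ the function itself would have to force this. Secondly, it would be useful to identify families of rules, such as monotone ones, for which the control density might be computable in every arity.

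\begin{thebibliography}{99}

\bibitem{AlbertOthmer} R. Albert and H. G. Othmer. The topology of the regulatory interactions predicts the expression pattern of the segment polarity genes in \emph{Drosophila melanogaster}. \emph{J. Theor. Biol.}, 223:1--18, 2003.

\bibitem{AHL} N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. \emph{Graphs Combin.}, 18:53--57, 2002.

\bibitem{AmorosoPatt} S. Amoroso and Y. N. Patt. Decision procedures for surjectivity and injectivity of parallel maps for tessellation structures. \emph{J. Comput. System Sci.}, 6:448--464, 1972.

\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

\bibitem{BCV} L. Bowen, M. Chapman and T. Vidick. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.

\bibitem{Csoka} E. Cs\'oka. An undecidability result on limits of sparse graphs. arXiv:1108.4995.

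\bibitem{DR} R. Diestel and C. Rempel. Dense minors in graphs of large girth. \emph{Combinatorica}, 25:111--116, 2005.

\bibitem{FokThreshold} C. H. Fok, L. Sun, T. Akutsu and W.-K. Ching. On the number of control nodes of threshold and XOR Boolean networks. arXiv:2509.16077.

\bibitem{FWC} C. H. Fok, C.-W. Wong and W.-K. Ching. On the minimal controllability of Boolean networks with $k$-regular dependency graphs. arXiv:2611.08101.

\bibitem{HM} M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann. of Math.}, 171:2011--2038, 2010.

\bibitem{Kari} J. Kari. Reversibility and surjectivity problems of cellular automata. \emph{J. Comput. System Sci.}, 48:149--182, 1994.

\bibitem{Kauffman} S. A. Kauffman. Metabolic stability and epigenesis in randomly constructed genetic nets. \emph{J. Theor. Biol.}, 22:437--467, 1969.

\bibitem{KS} J. Koml\'os and E. Szemer\'edi. Topological cliques in graphs II. \emph{Combin. Probab. Comput.}, 5:79--90, 1996.

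\bibitem{LTV} C. Lyons, G. Terlov and Z. Vidny\'anszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.

\bibitem{Seese} D. Seese. The structure of the models of decidable monadic theories of graphs. \emph{Ann. Pure Appl. Logic}, 53:169--195, 1991.

\bibitem{SS} A. Shapira and B. Sudakov. Small complete minors above the extremal edge density. \emph{Combinatorica}, 35:75--94, 2015.

\bibitem{Sun} L. Sun, W.-K. Ching and T. Akutsu. On the number of control nodes in Boolean networks with degree constraints. arXiv:2502.03839.

\bibitem{Tseitin} G. S. Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, pages 115--125. Consultants Bureau, 1970.

\bibitem{Weiss} E. Weiss, M. Margaliot and G. Even. Minimal controllability of conjunctive Boolean networks is NP-complete. \emph{Automatica}, 92:56--62, 2018.

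\end{thebibliography}

\end{document}
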